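# Supervised PCA as a Regression: A Short Proof of Consistency When Factors are Weak

Claude

*Autonomous unpublished manuscript*

**Abstract**

Supervised principal component analysis (SPCA) forecasts from a large panel by repeatedly screening the predictors, extracting a component, and projecting it out. Giglio, Xiu and Zhang showed that it is consistent even when the factors are too weak for ordinary PCA. We give a short, self-contained proof under their rate conditions. The projection steps only change the basis in which the forecasting regression is written, so SPCA is least squares on a few weighted averages of the original predictors. One first-order bound on the weights then yields the rate for the estimated factors, the consistency of the forecast, and the finer results needed for inference. We also obtain a rate for the forecast error and correct two details of the original statement.

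**Keywords:** Supervised PCA, weak factors, diversified projections, factor-augmented regression

## 1 Introduction

Since Stock and Watson (2002), it has been standard to forecast from a large panel by regressing the target on principal components. This tolerates some weakness in the loadings (Bai and Ng (2023)), but it can fail when a factor affects only a small part of the panel. Bair et al. (2006) screen the predictors by their association with the target before extracting components. Giglio, Xiu and Zhang, in *Prediction When Factors are Weak* (henceforth GXZ), iterate this step and project out one estimated factor at a time.

The main result of GXZ, their Theorems 3.1 and 3.2, says that this procedure follows a deterministic selection path, estimates factors at an explicit rate, and forecasts consistently. Their Theorems 3.3 and 3.4 add recovery of all factors and a central limit theorem. Their proofs write a new factor model for the residuals at every stage, with recursively defined loadings and errors, and carry each error bound through that recursion. This takes eleven lemmas, four of which propagate bounds by induction.

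This paper avoids that recursion. The estimated factors are the Gram–Schmidt orthogonalization of weighted averages of the *unprojected* predictors, and a least-squares forecast does not depend on the basis chosen for its regressors. It therefore suffices to know the weights, and to know them only to first order. The sharper rates follow because the error in the weights is multiplied by noise that is already small. All four theorems rest on this identity and four short lemmas, with one induction on errors.

Two details of Theorem 3.1 in GXZ are false as printed. The estimated number of factors can fall short of its population value when the stopping threshold ties with a population score. Also, the stated rate holds for the factor space after the observed regressors are partialled out, and can fail before. Section 3.1 gives the correct statements and counterexamples. Consistency of the forecast needs neither correction, and we prove it with a rate.

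Our argument draws on several earlier ideas. The regression identity is the analogue of a classical property of partial least squares; see Helland (1988). The analysis of factors estimated by cross-sectional averages comes from Pesaran (2006) and Fan and Liao (2022). The weights of Fan and Liao are independent of the noise, which is not the case here. Bai and Ng (2020) simplify the theory of ordinary PCA in a related spirit, by exploiting the freedom to choose a rotation. From GXZ we keep the population algorithm, the decomposition of the forecast error, and the plan of the remaining induction (their Lemma S4.3). Our Lemma A.1 sharpens a counting argument in their Lemma S4.2, and Lemma A.2 is a case of the theorem of Wedin (1972). Giglio et al. (2025) use SPCA for risk premia, and Hounyo and Li (2026) extend the GXZ framework to scaled predictors and mixed frequencies.

Section 2 describes the model, the procedure, and its regression form. Section 3 states the theorems, and Section 4 concludes. The proofs are in the appendix.

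## 2 Methodology

### 2.1 Notation

For a vector series $a_t$ and a horizon $h$, let $\underline A=(a_1,\dots,a_{T-h})$ and $\overline A=(a_{1+h},\dots,a_T)$. The matrix $A_{[I]}$ keeps the rows of $A$ in $I\subset\langle N\rangle=\{1,\dots,N\}$. The operator, Frobenius and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm MAX}$. The $j$th singular value $\sigma_j(A)$ is zero when $j$ exceeds the rank. We put $\mathbb P_A=A(A'A)^{-1}A'$ and $\mathbb M_A=\mathbb I-\mathbb P_A$.

The relations $x\lesssim y$ and $x\lesssim_{\rm P}y$ mean $x=O(y)$ and $x=O_{\rm P}(y)$, and $x\asymp y$ means $x\lesssim y\lesssim x$. For matrices, $O_{\rm P}$ refers to the operator norm. We abbreviate "with probability approaching one" to w.p.a.1.

### 2.2 Model Setup

The $N$ predictors and $D$ targets satisfy

$$x_t=\beta f_t+\beta_ww_t+u_t,\qquad y_{t+h}=\alpha f_t+\alpha_ww_t+z_{t+h},\tag{1}$$

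with $K$ latent factors $f_t$ and $M$ observed regressors $w_t$. We let $N,T\to\infty$ with $K,D,M,h$ fixed.

We adopt the conventions used in the proofs of GXZ. The second moment $\Sigma_f$ of the factors is normalized to $\mathbb I_K$, by replacing $(f_t,\beta,\alpha)$ with $(\Sigma_f^{-1/2}f_t,\beta\Sigma_f^{1/2},\alpha\Sigma_f^{1/2})$. Sample moments are taken over the estimation window. Finally, $\|\alpha\|\lesssim1$, $\|f_T\|+\|w_T\|\lesssim_{\rm P}1$, and $\mathrm E_T(y_{T+h})=\alpha f_T+\alpha_ww_T$.

The following are the parts of their assumptions that we need, with their numbering. Let $\ell=(\log NT)^{1/2}$.

**Assumption 1.** For a matrix $\Sigma_w$ with eigenvalues bounded away from zero and infinity,

$$\|T^{-1}\underline F\,\underline F'-\mathbb I_K\|+\|T^{-1}\underline W\,\underline W'-\Sigma_w\|\lesssim_{\rm P}T^{-1/2}.$$

Each of $\underline F\,\underline W'$, $\overline Z$, $\overline Z\underline F'$ and $\overline Z\underline W'$ is $O_{\rm P}(T^{1/2})$.

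**Assumption 2.** For some $0\le\nu<1$ and a set $I_0$ of size $N_0\to\infty$, we have $\|\beta\|_{\rm MAX}\lesssim N^{-\nu/2}$ and $\sigma_K(\beta_{[I_0]})^2\gtrsim N_0N^{-\nu}$.

**Assumption 3.** We have $\|\underline U\|_{\rm MAX}\lesssim_{\rm P}\ell$, and $\|\underline U_{[I]}\|\lesssim_{\rm P}|I|^{1/2}+T^{1/2}$ for each non-random $I$ with $|I|\to\infty$.

**Assumption 4.** Let $I$ be non-random with $|I|\to\infty$ and $\beta_{[I]}\ne0$, and let $A\in\{\underline F,\underline W,\overline Z\}$. Then:

(i) $\|\underline U_{[I]}A'\|\lesssim_{\rm P}(|I|T)^{1/2}$ and $\|\underline U_{[I]}A'\|_{\rm MAX}\lesssim_{\rm P}(T\log N)^{1/2}$;

(ii) $\|\beta_{[I]}'\underline U_{[I]}\|+\|\beta_{[I]}'\underline U_{[I]}A'\|\lesssim_{\rm P}\|\beta_{[I]}\|T^{1/2}$;

(iii) $|e'u_T|\lesssim_{\rm P}1$ for each unit vector $e$ that is a measurable function of $\{f_t,u_t,w_t,z_{t+h}\}_{t\le T-h}$.

### 2.3 Prediction via Supervised Principal Components

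Let $X=T^{-1/2}\underline X\,\mathbb M_{\underline W'}$, and obtain $F,U,Y,Z$ in the same way from $\underline F,\underline U,\overline Y,\overline Z$. Then

$$X=\beta F+U,\qquad Y=\alpha F+Z.\tag{2}$$

The procedure has tuning parameters $q$ and $c>0$. Write $n=\lfloor qN\rfloor$ for the number of predictors selected, and $m=qN^{1-\nu}$.

**Algorithm 1 (GXZ).** Start from $X_{(1)}=X$ and $Y_{(1)}=Y$. Stage $k$ has three steps.

1. *Selection.* Compute the scores $\widehat a_{ik}=\|(X_{(k)})_{[i]}Y_{(k)}'\|_{\rm MAX}$. Let $\widehat c_k$ be the $n$th largest, and let $\widehat I_k=\{i:\widehat a_{ik}\ge\widehat c_k\}$.
2. *PCA.* Let $\widehat v_k\in\mathbb R^N$ be the leading left singular vector of $(X_{(k)})_{[\widehat I_k]}$, extended by zero outside $\widehat I_k$. Set $\widehat F_{(k)}=\widehat v_k'X_{(k)}$.
3. *Projection.* Regress $X_{(k)}$ and $Y_{(k)}$ on $\widehat F_{(k)}$. Call the coefficients $\widehat\beta_k,\widehat\alpha_k$ and the residuals $X_{(k+1)},Y_{(k+1)}$. Set $\widehat\zeta_k=\widehat v_k-\sum_{j<k}(\widehat v_k'\widehat\beta_j)\widehat\zeta_j$.

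The number of factors retained is $\widehat K=\min\{k\ge0:\widehat c_{k+1}<c\}$. The forecast is

$$\widehat y_{T+h}=\widehat\gamma x_T+(\widehat\alpha_w-\widehat\gamma\widehat\beta_w)w_T,\qquad \widehat\gamma=\sum_{k\le\widehat K}\widehat\alpha_k\widehat\zeta_k',\tag{3}$$

where $\widehat\alpha_w$ and $\widehat\beta_w$ are the coefficients from regressing $\overline Y$ and $\underline X$ on $\underline W$.

Our scaling by $T^{-1/2}$ affects only the lengths of the estimated factors. The three steps make sense as long as $\widehat c_k>0$, and we use them to define $\widehat I_k$ and $\widehat F_{(k)}$ also for $k>\widehat K$.

### 2.4 SPCA as a Single Regression

**Proposition 2.1.** *Suppose that $\widehat c_1,\dots,\widehat c_r>0$, and put $\widehat V=m^{-1/2}(\widehat v_1,\dots,\widehat v_r)$ and $G=\widehat V'X$. Then $\widehat F_{(1)},\dots,\widehat F_{(r)}$ form an orthogonal basis of the row space of $G$. Moreover, $X_{(r+1)}=X\mathbb M_{G'}$ and $Y_{(r+1)}=Y\mathbb M_{G'}$. If $r=\widehat K$, then*

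$$\widehat\gamma=YG'(GG')^{-1}\widehat V'.\tag{4}$$

By (2), the regressors satisfy

$$G=\widehat HF+E,\qquad \widehat H=\widehat V'\beta,\qquad E=\widehat V'U.\tag{5}$$

Thus SPCA is a regression of fixed dimension with measurement error $E$. If $\widehat V$ is close to a non-random $V$, we can write $E=V'U+(\widehat V-V)'U$. The first term averages the noise with fixed weights, and the second is a product of two small quantities. This is the source of all the second-order bounds below.

## 3 Asymptotic Theory

Define

$$\tau=(N^\nu/T)^{1/2},\qquad\varepsilon=m^{-1/2}+\tau.\tag{6}$$

The conditions of GXZ on the tuning parameters are

$$cN^{\nu/2}\to0,\qquad \ell\varepsilon/c\to0,\qquad qN/N_0\to0.\tag{7}$$

They imply $T^{-1/2}\le\tau\le\varepsilon=o(N^{-\nu/2})$, $n\to\infty$, and $nN^{-\nu}\asymp m$.

### 3.1 Consistency in Prediction

The population algorithm works with $(\beta,\alpha)$ in place of $(X,Y)$. Start from $P_0=0$. At stage $k$, let $c_k$ and $c_k^-$ be the $n$th and $(n+1)$th largest of the scores

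$$a_{ik}=\|\beta_{[i]}(\mathbb I_K-P_{k-1})\alpha'\|_{\rm MAX}.$$

If $c_k<c$, stop and set $\tilde K=k-1$. Otherwise let $I_k=\{i:a_{ik}\ge c_k\}$ and $\beta_{(k)}=\beta_{[I_k]}(\mathbb I_K-P_{k-1})$. Denote the leading singular value of $\beta_{(k)}$ by $\lambda_k^{1/2}$, and its leading left and right singular vectors by $v_k$ and $b_k$. Extend $v_k$ by zero to $\mathbb R^N$, and set $P_k=P_{k-1}+b_kb_k'$.

Since $b_k$ lies in the row space of $\beta_{(k)}\neq0$, it is orthogonal to $b_1,\dots,b_{k-1}$. Hence $P_k$ is an orthogonal projection of rank $k$, and $\tilde K\le K$.

**Assumption 5.** There is $\delta\in(0,1)$ such that, for large $N$ and $k\le\tilde K$,

$$\sigma_2(\beta_{(k)})\le(1-\delta)\sigma_1(\beta_{(k)}),\qquad c_k^-\le(1-\delta)c_k.$$

In addition, $c_{\tilde K+1}\le(1-\delta)c$ for large $N$.

These are the three separation conditions of GXZ. The second ensures that $|I_k|=n$.

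**Theorem 3.1.** *Under (1), (7) and Assumptions 1–5, the following hold.*

*(i) We have $\tilde K\le K$. W.p.a.1, $\widehat I_k=I_k$ for all $k\le\tilde K$, and $\widehat K\le\tilde K$.*

*(ii) For $k\le\tilde K$,*

$$\|\widehat F_{(k)}\|^{-1}\,\|\widehat F_{(k)}-\widehat F_{(k)}\mathbb P_{F'}\|\lesssim_{\rm P}q^{-1/2}N^{-1/2+\nu/2}+T^{-1}N^\nu.\tag{8}$$

*The same bound holds with $\underline F$ in place of $F$ if $w_t$ is absent or $m\lesssim T$. In general it holds for $\underline F$ after adding $T^{-1/2}$ to the right side.*

*(iii) We have $\mathrm P(\widehat K=\tilde K)\to1$, provided that $c$ does not tie with a population score, in the sense that*

$$\min_{k\le\tilde K}(c_k-c)/(\ell\varepsilon)\to\infty\qquad(\min\varnothing=\infty).\tag{9}$$

The statement differs from the printed one in two places. First, GXZ assert (iii) without (9). Their Lemma S4.3(v) bounds the probability of stopping late, but Assumption 5 allows $c_k=c$, and then the algorithm may stop early.

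Condition (9) is automatic if Assumption 5 is understood to hold for every threshold allowed by (7), so on that reading (iii) is exactly the printed claim. To see this, note that the threshold affects only where the population recursion stops. If (9) fails, then $c_*=\min_{k\le\tilde K}c_k$ satisfies $c_*/c\to1$ along a subsequence. There the admissible threshold $(1+1/N)c_*$ violates the last part of Assumption 5.

Second, GXZ write $\underline F$ in (8). They prove the bound without $w_t$ and then replace $\underline F$ by $\underline F\,\mathbb M_{\underline W'}$, which yields (8) as stated here. The next example shows that neither change can be dropped.

**Example 1.** Take $K=D=M=h=1$, $\nu=0$, $N=T^3$, $q=1/T$ and $c=T^{-1/4}$. Let all the $f_t,w_t,z_t,u_{it}$ be independent standard normal. Let $\beta_i=1$ for $i\le n$ and $\beta_i=1/2$ otherwise. For $\alpha\in[c,1]$, condition (7) and Assumptions 1–5 hold with $I_0=\langle N\rangle$. Here $I_1=\langle n\rangle$, $c_1=\alpha$, $c_1^-=\alpha/2$, $c_2=0$ and $\tilde K=1$.

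(a) Let $\alpha=c$. W.p.a.1 we have $\widehat I_1=I_1$, and hence $\widehat c_1\le|X_{[1]}Y'|$. Since $T^{1/2}(X_{[1]}Y'-c)\xrightarrow{d}\mathcal N(0,2)$, it follows that $\liminf\mathrm P(\widehat K=0)\ge1/2$.

(b) Let $\alpha=1$. The row $\widehat F_{(1)}$ is orthogonal to $\underline W$. The sine of its angle with $\underline F$ is therefore at least $|\underline F\,\underline W'|/(\|\underline F\|\|\underline W\|)$, which has exact order $T^{-1/2}$. The right side of (8) is $2/T$.

Early stopping does not harm the forecast, and the next result does not use (9).

**Theorem 3.2.** *Under (1), (7) and Assumptions 1–5, we have $\|\widehat\alpha_w-\alpha_w\|\lesssim_{\rm P}T^{-1/2}$ and*

$$\|\widehat\gamma\beta-\alpha\|+\|\widehat y_{T+h}-\mathrm E_T(y_{T+h})\|\lesssim_{\rm P}cN^{\nu/2}\to0.$$

GXZ state that these three errors tend to zero in probability, without rates.

### 3.2 Recovery of All Factors

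When the targets load on every direction of the factor space, no factor is left out. Let $\widehat F$ stack the rows $\widehat F_{(k)}$ for $k\le\widehat K$.

**Theorem 3.3.** *Under the conditions of Theorem 3.2, suppose that $\sigma_K(\alpha)\gtrsim1$. Then:*

*(i) $\mathrm P(\widehat K=K)\to1$;*

*(ii) $\|\mathbb P_{\widehat F'}-\mathbb P_{F'}\|\lesssim_{\rm P}q^{-1/2}N^{-1/2+\nu/2}+T^{-1}N^\nu$;*

*(iii) $\|\widehat\gamma\beta-\alpha-T^{-1}\overline Z\underline F'\|\lesssim_{\rm P}q^{-1}N^{-1+\nu}+T^{-1}N^\nu$.*

In (ii), $F$ may be replaced by $\underline F$ on the same terms as in Theorem 3.1. Undoing the normalization of the factors turns the centering term in (iii) into $T^{-1}\overline Z\underline F'\Sigma_f^{-1}$.

### 3.3 Inference on the Prediction Target

Let $\Psi$ be the $K\times N$ matrix with rows $\lambda_k^{1/2}v_k'$. Define

$$S=\begin{pmatrix}\operatorname{vec}\big(T^{-1/2}\overline Z(\underline F',\underline W')\big)\\ m^{-1/2}\Psi u_T\end{pmatrix},\qquad J=\big(T^{-1/2}J_1,\ m^{-1/2}J_2\big),$$

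where $J_1=(f_T',w_T'\Sigma_w^{-1})\otimes\mathbb I_D$ and $J_2=\alpha(\Psi\beta/m)^{-1}$.

**Assumption 6.** Conditionally on $(f_T,w_T)$, we have $S\xrightarrow{d}\mathcal N(0,\Pi)$ with $\Pi=\operatorname{diag}(\Pi_z,\Pi_u)$. The variances are nondegenerate: $\Pi_u$ is positive definite and $(J_1\Pi_zJ_1')^{-1}=O_{\rm P}(1)$.

GXZ state this limit without the conditioning or the nondegeneracy. We make both explicit because the forecast error is standardized by the inverse of a matrix that depends on $(f_T,w_T)$.

**Theorem 3.4.** *Under the conditions of Theorem 3.3,*

$$\widehat y_{T+h}-\mathrm E_T(y_{T+h})=JS+\alpha\,O_{\rm P}(\varepsilon^2)+O_{\rm P}(\varepsilon\tau).\tag{10}$$

*If Assumption 6 also holds, then $\Phi^{-1/2}(\widehat y_{T+h}-\mathrm E_T(y_{T+h}))\xrightarrow{d}\mathcal N(0,\mathbb I_D)$, where*

$$\Phi=J\Pi J'=T^{-1}J_1\Pi_zJ_1'+m^{-1}J_2\Pi_uJ_2'.$$

This is the variance of GXZ, with their recursively defined matrix written in closed form (see Section A.4). Their additional condition $T^{-1/2}N^\nu\to0$ already follows from (7).

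## 4 Conclusion

Projection matters in SPCA because it determines which weights are found. Once the weights are known, it has no further effect on the forecast. The theory can therefore be split into one perturbation argument for the weights and a regression calculation of fixed dimension.

## References

Bai, J. and S. Ng (2020). Simpler proofs for approximate factor models of large dimensions. arXiv:2008.00254.

Bai, J. and S. Ng (2023). Approximate factor models with weaker loadings. *Journal of Econometrics 235*(2), 1893–1916.

Bair, E., T. Hastie, D. Paul, and R. Tibshirani (2006). Prediction by supervised principal components. *Journal of the American Statistical Association 101*(473), 119–137.

Fan, J. and Y. Liao (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. *Journal of the American Statistical Association 117*, 909–924. arXiv:1908.01252.

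Giglio, S., D. Xiu, and D. Zhang. Prediction when factors are weak. Manuscript with supplement. Numbering refers to the version with loadings of order $N^{-\nu/2}$.

Giglio, S., D. Xiu, and D. Zhang (2025). Test assets and weak factors. *Journal of Finance 80*(1), 259–319.

Helland, I. S. (1988). On the structure of partial least squares regression. *Communications in Statistics: Simulation and Computation 17*(2), 581–607.

Hounyo, U. and Z. Li (2026). Supervised mixed-frequency learning for macro-financial forecasting when factors are weak. arXiv:2608.12589.

Pesaran, M. H. (2006). Estimation and inference in large heterogeneous panels with a multifactor error structure. *Econometrica 74*(4), 967–1012.

Stock, J. H. and M. W. Watson (2002). Forecasting using principal components from a large number of predictors. *Journal of the American Statistical Association 97*(460), 1167–1179.

Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT 12*(1), 99–111.

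## Appendix: Mathematical Proofs

Sections A.5 and A.6 do not rely on the theorems and may be read first. Since $\tilde K\le K$, we may split into finitely many subsequences and treat $\tilde K$ as constant. For a given $1\le r\le\tilde K$, we use the notation of Section 2.4 and set

$$V=m^{-1/2}(v_1,\dots,v_r),\qquad H=V'\beta,\qquad \pi=\underline W'(\underline W\,\underline W')^{-1}w_T.$$

By Assumption 1, for $A\in\{\underline F,\overline Z\}$,

$$A\mathbb M_{\underline W'}=A-\Gamma_A\underline W,\qquad \Gamma_A=A\underline W'(\underline W\,\underline W')^{-1}=O_{\rm P}(T^{-1/2}).\tag{11}$$

Multiplication by $\mathbb M_{\underline W'}$ increases neither operator norms nor row lengths. Hence Assumptions 1, 3 and 4(i) give, for $k\le\tilde K$,

$$\begin{gathered}FF'=\mathbb I_K+O_{\rm P}(T^{-1/2}),\qquad ZF'=T^{-1}\overline Z\underline F'+O_{\rm P}(T^{-1})=O_{\rm P}(T^{-1/2}),\qquad\|Z\|\lesssim_{\rm P}1,\\ \max_i\|U_{[i]}\|\lesssim_{\rm P}\ell,\qquad\|U(F',Z')\|_{\rm MAX}\lesssim_{\rm P}\ell T^{-1/2},\qquad\|U_{[I_k]}\|\lesssim_{\rm P}1+(n/T)^{1/2}\le m^{1/2}\varepsilon.\end{gathered}\tag{12}$$

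### A.1 Proof of Theorem 3.1

We saw in Section 3.1 that $\tilde K\le K$, and Lemma A.3 gives $\widehat I_k=I_k$ w.p.a.1. An order statistic moves by no more than the largest change in the scores. The same lemma therefore gives

$$|\widehat c_k-c_k|\lesssim_{\rm P}\ell\varepsilon=o(c),\qquad k\le\tilde K+1.\tag{13}$$

Since $c_{\tilde K+1}\le(1-\delta)c$, we have $\widehat K\le\tilde K$ w.p.a.1. Under (9), we also have $\widehat c_k\ge c$ for all $k\le\tilde K$ w.p.a.1. This proves (i) and (iii).

For (ii), take $r=\tilde K$. By (5), $G\mathbb M_{F'}=E\mathbb M_{F'}$, so Lemma A.4(i) yields

$$\|\mathbb P_{G'}\mathbb M_{F'}\|\le\|(GG')^{-1}\|^{1/2}\|E\|\lesssim_{\rm P}m^{-1/2}+\tau^2.\tag{14}$$

Proposition 2.1 gives $\widehat F_{(k)}=\widehat F_{(k)}\mathbb P_{G'}$, and (8) follows. Finally, $F\mathbb M_{\underline F'}=O_{\rm P}(T^{-1/2})$ by (11), and this matrix vanishes if $w_t$ is absent. Using $\underline F$ in (14) thus adds at most $O_{\rm P}(T^{-1/2})$, which is absorbed when $m\lesssim T$. ∎

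### A.2 Proof of Theorem 3.2

By (13) and the stopping rule, w.p.a.1 we have $\widehat K\le\tilde K$ and $c_{\widehat K+1}\le2c$. On this event Lemma A.1(i) gives

$$\|\alpha-\alpha P_{\widehat K}\|\lesssim cN^{\nu/2}.\tag{15}$$

It suffices to treat each of the finitely many events $\widehat K=r$. For $r\ge1$, (12) and Lemma A.4(i) show that $YG'(GG')^{-1}=\alpha H'(HH')^{-1}+O_{\rm P}(\varepsilon)$. Substitute this in (4), and apply Lemmas A.1(iii) and A.4:

$$\widehat\gamma\beta=\alpha P_r+O_{\rm P}(\varepsilon),\qquad\widehat\gamma(u_T-\underline U\pi)=O_{\rm P}(\varepsilon).$$

Both relations are trivial for $r=0$, where $\widehat\gamma=0$. Since $\varepsilon=o(c)$, (15) now gives the bound on $\widehat\gamma\beta-\alpha$.

Next, $\widehat\alpha_w-\alpha_w=\alpha\Gamma_{\underline F}+\Gamma_{\overline Z}=O_{\rm P}(T^{-1/2})$. The forecast (3) equals $\widehat\gamma(x_T-\underline X\pi)+\overline Y\pi$, and $\underline W\pi=w_T$. Hence

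$$\widehat y_{T+h}-\mathrm E_T(y_{T+h})=(\widehat\gamma\beta-\alpha)(f_T-\underline F\pi)+\widehat\gamma(u_T-\underline U\pi)+\overline Z\pi.\tag{16}$$

By (11), $\underline F\pi$ and $\overline Z\pi$ are $O_{\rm P}(T^{-1/2})$. Each term in (16) is therefore $O_{\rm P}(cN^{\nu/2})$. ∎

### A.3 Proof of Theorem 3.3

(i) For $k\le\min(K,\tilde K+1)$, the projection $\mathbb I_K-P_{k-1}$ is nonzero. Lemma A.1(i) then gives $c_k\gtrsim N^{-\nu/2}\sigma_K(\alpha)$, so $c_k/c\to\infty$. Thus $\tilde K=K$ and (9) holds, and Theorem 3.1(iii) applies. From now on take $r=K$.

(ii) The projections $\mathbb P_{\widehat F'}=\mathbb P_{G'}$ and $\mathbb P_{F'}$ have equal rank. Their distance is then the sine of the largest principal angle, $\|\mathbb P_{G'}\mathbb M_{F'}\|$, which (14) bounds.

(iii) Lemmas A.1(iii) and A.4(i) give $\widehat H^{-1}=H^{-1}+O_{\rm P}(\varepsilon)$. Insert $Y=\alpha\widehat H^{-1}(G-E)+Z$ in (4) to get

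$$\widehat\gamma\beta=\alpha+(ZG'-\alpha\widehat H^{-1}EG')(GG')^{-1}\widehat H.$$

By Lemma A.4,

$$EG'=EF'\widehat H'+EE'=O_{\rm P}(\varepsilon^2),\qquad ZG'=ZF'\widehat H'+O_{\rm P}(\varepsilon\tau),\qquad\widehat H'(GG')^{-1}\widehat H=\mathbb I_K+O_{\rm P}(\varepsilon).$$

Together with (12), these give

$$\widehat\gamma\beta=\alpha+T^{-1}\overline Z\underline F'+\alpha\,O_{\rm P}(\varepsilon^2)+O_{\rm P}(\varepsilon\tau).\tag{17}$$

The claim follows from $\varepsilon\tau\le\varepsilon^2\le2(m^{-1}+\tau^2)$. ∎

### A.4 Proof of Theorem 3.4

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$, so that $\Psi=(m\Lambda)^{1/2}V'$. By Lemma A.1, the matrix $\Psi\beta/m=(\Lambda/m)^{1/2}H$ and its inverse are bounded. By Lemma A.4,

$$\widehat H^{-1}\widehat V'(u_T-\underline U\pi)=H^{-1}V'u_T+O_{\rm P}(\varepsilon^2),\qquad H^{-1}V'u_T=(\Psi\beta)^{-1}\Psi u_T=O_{\rm P}(\varepsilon).$$

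Equation (4) gives $\widehat\gamma=(\widehat\gamma\beta)\widehat H^{-1}\widehat V'$. Using (17) and Assumption 1, the three terms of (16) are therefore

$$T^{-1}\overline Z\underline F'f_T,\qquad\alpha(\Psi\beta)^{-1}\Psi u_T,\qquad T^{-1}\overline Z\underline W'\Sigma_w^{-1}w_T,$$

each up to $\alpha\,O_{\rm P}(\varepsilon^2)+O_{\rm P}(\varepsilon\tau)$. Their sum is $JS$, which proves (10).

Nondegeneracy gives $\|\Phi^{-1/2}\|\lesssim_{\rm P}T^{1/2}$ and $\|\Phi^{-1/2}\alpha\|\lesssim_{\rm P}\min(m,T)^{1/2}$. After standardization, the remainder in (10) is thus $O_{\rm P}(m^{-1/2}+T^{1/2}\varepsilon\tau)$. This tends to zero because $T^{1/2}\varepsilon\tau=\varepsilon N^{\nu/2}\to0$.

The matrix $\Phi^{-1/2}J$ is $O_{\rm P}(1)$ and is a function of $(f_T,w_T)$. Take any subsequence along which it converges in law, to $J_\infty$ say. By Assumption 6, it converges jointly with $S$ to $(J_\infty,S_\infty)$, where $S_\infty\sim\mathcal N(0,\Pi)$ is independent of $J_\infty$. Since $J_\infty\Pi J_\infty'=\mathbb I_D$, the limit $J_\infty S_\infty$ is standard normal. ∎

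To compare variances, let $B=(b_1,\dots,b_K)$. GXZ use $\alpha B(\Lambda/m)^{-1}\Omega'$ in place of $J_2$, where the columns of $\Omega$ satisfy $\omega_k=e_k-\sum_{j<k}\lambda_j^{-1}(\Psi\beta B)_{kj}\omega_j$ and $e_k$ is the $k$th coordinate vector. By the proof of Lemma A.1(iii), $\Psi\beta B$ is lower triangular with diagonal $\Lambda$. Their recursion thus says $\Psi\beta B\Lambda^{-1}\Omega'=\mathbb I_K$, so the two expressions agree.

### A.5 Proof of Proposition 2.1

If $\widehat c_k>0$, the selected block is nonzero, and so is $\widehat F_{(k)}$. Inductively, the rows of $X_{(k)}$ are orthogonal to all earlier factors, and hence so is their linear combination $\widehat F_{(k)}$.

Successive regressions on orthogonal regressors amount to one multiple regression. With $\widehat F$ stacking the first $r$ factors, this means

$$X_{(r+1)}=X\mathbb M_{\widehat F'},\qquad Y_{(r+1)}=Y\mathbb M_{\widehat F'},\qquad(\widehat\alpha_1,\dots,\widehat\alpha_r)=Y\widehat F'(\widehat F\widehat F')^{-1}.$$

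From $X_{(k)}=X-\sum_{j<k}\widehat\beta_j\widehat F_{(j)}$ and the definition of $\widehat\zeta_k$, we get $\widehat F_{(k)}=\widehat\zeta_k'X$. That definition also shows that $(\widehat\zeta_1,\dots,\widehat\zeta_r)=\widehat VC$, where $C$ is triangular with diagonal entries $m^{1/2}$. Thus $\widehat F=C'G$ with $C$ invertible, and $C$ cancels from $\widehat\gamma=Y\widehat F'(\widehat F\widehat F')^{-1}C'\widehat V'$. ∎

### A.6 Technical Lemmas and Their Proofs

Throughout this section, (7) and Assumptions 1–5 are in force.

**Lemma A.1.** *The population algorithm has the following properties.*

*(i) $c_k\gtrsim N^{-\nu/2}\|\alpha(\mathbb I_K-P_{k-1})\|$ for $k\le\tilde K+1$.*

*(ii) $\lambda_k\asymp\|\beta_{[I_k]}\|^2\asymp m$ for $k\le\tilde K$.*

*(iii) For $1\le r\le\tilde K$, the matrices $H$ and $(HH')^{-1}$ are bounded, and $H'(HH')^{-1}H=P_r$.*

*Proof.* (i) Put $A=(\mathbb I_K-P_{k-1})\alpha'$. Fewer than $n$ scores exceed $c_k$, and every score is $\lesssim N^{-\nu/2}\|A\|$. By Assumption 2,

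$$N_0N^{-\nu}\|A\|^2\lesssim\|\beta_{[I_0]}A\|^2\le D\sum_{i\in I_0}a_{ik}^2\lesssim nN^{-\nu}\|A\|^2+N_0c_k^2.$$

Since $n=o(N_0)$, the first term on the right can be absorbed into the left side.

(ii) Here $A\ne0$, because $c_k\ge c>0$. For $i\in I_k$, part (i) gives

$$N^{-\nu/2}\|A\|\lesssim a_{ik}\le\|\beta_{[i]}(\mathbb I_K-P_{k-1})\|\,\|A\|.$$

Each of the $n$ rows of $\beta_{(k)}$ therefore has length $\gtrsim N^{-\nu/2}$. It follows that $m\lesssim\|\beta_{(k)}\|_{\rm F}^2/K\le\lambda_k\le\|\beta_{[I_k]}\|^2\lesssim m$.

(iii) The singular vector equation reads $v_k'\beta=v_k'\beta P_{k-1}+\lambda_k^{1/2}b_k'$. Hence $H=L(b_1,\dots,b_r)'$, where $L$ is lower triangular with diagonal entries $(\lambda_k/m)^{1/2}$. By (ii), $L$ is bounded and $\det L\gtrsim1$, so $L^{-1}$ is bounded. The claims follow because the $b_k$ are orthonormal. ∎

**Lemma A.2** (Wedin). *Let $A$ and $\widehat A$ be matrices of the same size, with leading left and right singular vectors $(v,\xi)$ and $(\widehat v,\widehat\xi)$. If $\sigma_1=\sigma_1(A)$ exceeds $\sigma_2=\sigma_2(A)$, then*

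$$\|\mathbb P_{\widehat v}-\mathbb P_v\|+\|\mathbb P_{\widehat\xi}-\mathbb P_\xi\|\le4\|\widehat A-A\|/(\sigma_1-\sigma_2).$$

*Proof.* The two terms on the left are the sines $s=\|\mathbb M_v\widehat v\|$ and $t=\|\mathbb M_\xi\widehat\xi\|$. Let $e=\|\widehat A-A\|$. The matrix $\mathbb M_vA=\mathbb M_vA\mathbb M_\xi$ has norm $\sigma_2$. Applying $\mathbb M_v$ to $\|\widehat A\|\widehat v=\widehat A\widehat\xi$ gives $(\sigma_1-e)s\le\sigma_2t+e$, and so $\sigma_1s\le\sigma_2t+2e$. By symmetry, $\sigma_1t\le\sigma_2s+2e$. Add the two inequalities. ∎

**Lemma A.3.** *For $k\le\tilde K+1$, we have $\max_i|\widehat a_{ik}-a_{ik}|\lesssim_{\rm P}\ell\varepsilon$. For $k\le\tilde K$, w.p.a.1 we have $\widehat I_k=I_k$ and $\widehat c_k>0$. With signs chosen so that $\widehat v_k'v_k\ge0$, we also have $\|\widehat v_k-v_k\|\lesssim_{\rm P}\varepsilon$.*

*Proof.* Let $R=(FF')^{-1/2}F$, so that $RR'=\mathbb I_K$ and $R-F=O_{\rm P}(T^{-1/2})$. From (2) and (12), $\max_i\|X_{[i]}\|\lesssim_{\rm P}\ell$, $\|Y\|\lesssim_{\rm P}1$, and

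$$\|XY'-\beta\alpha'\|_{\rm MAX}+\|XR'-\beta\|_{\rm MAX}+\|YR'-\alpha\|\lesssim_{\rm P}\ell T^{-1/2}.\tag{18}$$

Put $\widehat P_k=\sum_{j\le k}\mathbb P_{\widehat F_{(j)}'}$ and $\Delta_k=\widehat P_k-R'P_kR$. We prove the lemma by induction, together with the bound $\Delta_k=O_{\rm P}(\varepsilon)$. We have $\Delta_0=0$. Suppose that $\Delta_{k-1}=O_{\rm P}(\varepsilon)$.

*Selection.* By Proposition 2.1,

$$X_{(k)}Y_{(k)}'=X(\mathbb I-\widehat P_{k-1})Y'=XY'-(XR')P_{k-1}(YR')'-X\Delta_{k-1}Y'.$$

By (18) and the bounds preceding it, this is within $O_{\rm P}(\ell\varepsilon)$ of $\beta(\mathbb I_K-P_{k-1})\alpha'$ in the maximum norm. That is the claim about the scores. If $k\le\tilde K$, the population scores inside and outside $I_k$ are separated by $c_k-c_k^-\ge\delta c$. Since $\ell\varepsilon=o(c)$, w.p.a.1 we have $\widehat I_k=I_k$ and $\widehat c_k>0$.

*PCA.* On that event, (12) and Lemma A.1(ii) give

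$$(X_{(k)})_{[I_k]}-\beta_{(k)}R=\big(\beta_{[I_k]}(F-R)+U_{[I_k]}\big)(\mathbb I-\widehat P_{k-1})-\beta_{[I_k]}R\Delta_{k-1}=O_{\rm P}(m^{1/2}\varepsilon).$$

The matrix $\beta_{(k)}R$ has leading singular vectors $(v_k)_{[I_k]}$ and $R'b_k$, and its singular value gap is at least $\delta\lambda_k^{1/2}\asymp m^{1/2}$. The leading right singular vector of $(X_{(k)})_{[I_k]}$ is proportional to $\widehat F_{(k)}'$. Lemma A.2 therefore gives

$$\|\widehat v_k-v_k\|\le\sqrt2\,\|\mathbb P_{\widehat v_k}-\mathbb P_{v_k}\|\lesssim_{\rm P}\varepsilon,\qquad\Delta_k-\Delta_{k-1}=\mathbb P_{\widehat F_{(k)}'}-\mathbb P_{R'b_k}=O_{\rm P}(\varepsilon).$$

This completes the induction. ∎

**Lemma A.4.** *For $1\le r\le\tilde K$, the following hold.*

*(i) $\widehat H=H+O_{\rm P}(\varepsilon)$ and $E=O_{\rm P}(m^{-1/2}+\tau^2)$. Consequently, $G=HF+O_{\rm P}(\varepsilon)$ and $(GG')^{-1}=(HH')^{-1}+O_{\rm P}(\varepsilon)=O_{\rm P}(1)$.*

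*(ii) $EF'$ and $EZ'$ are $O_{\rm P}(\varepsilon\tau)$.*

*(iii) $\widehat V'(u_T-\underline U\pi)=V'u_T+O_{\rm P}(\varepsilon^2)$, and $V'u_T=O_{\rm P}(m^{-1/2})$.*

*Proof.* Let $A\in\{\underline F,\underline W,\overline Z\}$. We have $(v_k)_{[I_k]}=\lambda_k^{-1/2}\beta_{[I_k]}b_k$. Assumption 4(ii)–(iii) and Lemma A.1(ii) therefore give

$$V'U=O_{\rm P}(m^{-1/2}),\qquad T^{-1}V'\underline UA'=O_{\rm P}\big((mT)^{-1/2}\big),\qquad V'u_T=O_{\rm P}(m^{-1/2}).$$

By Lemma A.3, the $k$th column of $\widehat V-V$ has length $O_{\rm P}(m^{-1/2}\varepsilon)$, and w.p.a.1 it is supported on the non-random set $I_k$. Multiply this length by the bounds on $\|\beta_{[I_k]}\|$, $\|U_{[I_k]}\|$ and $\|\underline U_{[I_k]}A'\|$ from Lemma A.1(ii), (12) and Assumption 4(i). This gives

$$(\widehat V-V)'\beta=O_{\rm P}(\varepsilon),\qquad(\widehat V-V)'U=O_{\rm P}(\varepsilon^2),\qquad T^{-1}(\widehat V-V)'\underline UA'=O_{\rm P}(\varepsilon\tau).$$

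The same columns are functions of the estimation sample, so Assumption 4(iii) gives $(\widehat V-V)'u_T=O_{\rm P}(m^{-1/2}\varepsilon)$.

Now add the bounds for $V$ and $\widehat V-V$. Since $\varepsilon^2\lesssim m^{-1/2}+\tau^2\lesssim\varepsilon$, we obtain the claims about $\widehat H$, $E$ and $G$. Then $GG'=HH'+O_{\rm P}(\varepsilon)$ by (12), and Lemma A.1(iii) allows us to invert. This proves (i).

We also obtain $T^{-1}\widehat V'\underline UA'=O_{\rm P}(\varepsilon\tau)$ for each $A$, which with (11) proves (ii). Taking $A=\underline W$ gives $\widehat V'\underline U\pi=O_{\rm P}(\varepsilon\tau)$. Together with the two bounds involving $u_T$, this proves (iii). ∎
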